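# Optimal fitting of time-varying ARMA models with nearly cancelling roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the parameter curves of a uniformly stable and invertible time-varying ARMA$(p,q)$ process whose two polynomials may have common or nearly common zeros. The curves have Hölder smoothness $m\ge1$. For Gaussian innovations and Fisher information bounded below by a small number $\delta^2$, the minimax risk in the supremum norm is of order $\{\log(2+n)/(2+n)\}^{m/(2m+1)}$. The effective sample size $n$ equals $T\delta^2$ if $\min(p,q)=1$, but $\min\{T\delta^2,T^2\delta^{4+1/m}\}$ if $\min(p,q)\ge2$. In the second case, uniformly consistent estimation is possible if and only if $\delta T^{2m/(4m+1)}\to\infty$. Our estimator is selected from a multiscale confidence set which is valid without any identifiability condition. Given bounds on the constants of the class, it adapts to $m$ and $\delta$ up to a logarithmic factor. Near a curve which passes transversally through an exact cancellation, the optimal integrated squared risk is $T^{-(2m+1)/(2m+3)}$, up to a logarithmic factor. The same two effective sample sizes govern Gaussian instrumental variable regression with time-varying coefficients.

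*MSC:* primary 62M10; secondary 62G05, 62C20

*Keywords:* Common roots; Confidence bands; Locally stationary processes; Minimax rates; Time series; Weak identification

## 1. Introduction

ARMA processes with slowly changing coefficients are among the basic models for nonstationary time series. In the rescaled time of Dahlhaus (1997) they take the form

$$
\sum_{j=0}^p a_j\Big(\frac tT\Big)X_{t-j}=\sum_{j=0}^q b_j\Big(\frac tT\Big)\,\sigma\Big(\frac{t-j}T\Big)\varepsilon_{t-j},\qquad t=1,\dots,T, \tag{1.1}
$$

with $a_0\equiv b_0\equiv1$. The object of interest is the curve $\theta=(a_1,\dots,a_p,b_1,\dots,b_q,\sigma)$.

Model (1.1) is the leading example of Dahlhaus and Neumann (2001). They stress that $\theta$ enters the law of the data nonlinearly, and their aim is to estimate it nevertheless as well as a regression function. To this end they impose a curvature condition which, in a correctly specified model, bounds the Fisher information from below. Conditions of this kind are retained in later work such as Bardet et al. (2020) and Karmakar et al. (2022). They are harmless for pure autoregressions, which are studied by Dahlhaus et al. (1999) and Moulines et al. (2005).

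For mixed models they are a serious restriction. The information matrix is singular on the hypersurface where the resultant of the two polynomials vanishes (McLeod, 1999). A constant parameter lies there only by coincidence, but a curve can be forced to cross it. In an ARMA$(1,1)$ model this happens whenever the local autocorrelation at lag one changes sign. Fagerberg et al. (2026) illustrate the practical difficulty of fitting curves near a cancellation.

We determine how well $\theta$ can be estimated when the information may degenerate. Let $\delta^2$ be a lower bound for its smallest eigenvalue along a curve of smoothness $m\ge1$. One might expect the regression rate with $T$ replaced by $T\delta^2$. For Gaussian innovations and small $\delta$, this is correct if $\min(p,q)=1$. For all higher orders there are three regimes:

| Strength of identification | Effective sample size |
|---|---|
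| $\delta\ge T^{-m/(2m+1)}$ | $T\delta^2$ |
| $T^{-2m/(4m+1)}\ll\delta\le T^{-m/(2m+1)}$ | $T^2\delta^{4+1/m}$ |
| $\delta=O(T^{-2m/(4m+1)})$ | bounded; no uniformly consistent estimator |

Thus the total information $T\delta^2$ can diverge polynomially while consistent estimation remains impossible. This does not happen for constant coefficients. In the middle regime, the usual error of a local covariance estimate exceeds the distance to an unidentified model, and yet the parameter curves can be recovered. We also find the optimal rates, up to logarithms, near transversal crossings of the singular hypersurface.

The closest earlier results concern constant parameters. Andrews and Cheng (2012) analyse weak identification in the stationary ARMA$(1,1)$ model. Chao and Swanson (2005) and Mikusheva and Sun (2022) show that, with many weak instruments, the concentration parameter has to be compared with the square root of the number of instruments. This is the mechanism behind our middle regime, although (1.1) has a fixed number of moment equations: the many instruments are created by the unknown variation in time. The threshold $T^{-2m/(4m+1)}$ and the use of random signs in lower bounds are familiar from nonparametric testing (Ingster and Suslina, 2003). Our pointwise rate at a crossing agrees with that for regression with a quadratically vanishing design density (Gaïffas, 2005). We know of no earlier minimax result for weakly identified ARMA curves.

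The method combines the inversion of moment tests (Anderson and Rubin, 1949), split-sample instruments (Angrist and Krueger, 1995), and the choice of a smooth function under multiscale constraints (Nemirovskii, 1985; Donoho, 1995). Two difficulties require new arguments. The matrix of the moment equations may have singular values of very different orders, some below the local noise level. Also, the lower bound compares mixtures of time series whose likelihoods do not factorize.

Section 2 reduces the model to linear moment equations. Section 3 constructs the estimator and gives a local error bound. The minimax results follow in Section 4. Appendix A contains auxiliary inequalities, and Appendix B the proofs of the results.

## 2. Some tools for the analysis of nearly cancelling roots

We write $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a polynomial, and for the operator norm of a matrix. The $L^\nu$-norm of a random variable is $\|\cdot\|_\nu$. For a function $g$ on $[0,1]$, let $\|g\|_{(m)}$ be the maximum of the supremum norms of its derivatives of order less than $m$ and the Hölder constant of $g^{(\lceil m\rceil-1)}$ with exponent $m-\lceil m\rceil+1$. This norm is nondecreasing in $m$.

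Throughout, $1\le m\le m^*$ for a given integer $m^*$, and $T$ is sufficiently large. Positive constants $c,C$, and those implied by $\asymp$, depend only on the constants defining the model class. They never depend on $T$ or $\delta$.

### 2.1. The model and its Fisher information

Fix $p,q\ge1$ and $\rho\in[1/2,1)$. Let $\Theta$ be the compact set of parameters for which $\rho\le\sigma\le1/\rho$ and neither $a(z)=\sum a_jz^j$ nor $b(z)=\sum b_jz^j$ vanishes in $|z|<1/\rho$. Common zeros are allowed. For a fixed $L>\max_\Theta|\theta|$, put

$$
\mathcal F=\{\theta:[0,1]\to\Theta\ :\ \|\theta\|_{(m)}\le L\}.
$$

We observe (1.1) with $\theta\in\mathcal F$ and $X_t=\varepsilon_t=0$ for $t\le0$. The innovations satisfy the following condition.

**(A1)** The variables $\varepsilon_1,\dots,\varepsilon_T$ are independent with mean zero and variance one, and $\|\varepsilon_t\|_\nu\le C_0\nu^\gamma$ for all $\nu\ge2$.

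A direction in the space of coefficients is a pair of real polynomials $(\alpha,\beta)$, of degrees at most $p$ and $q$, which vanish at zero. The Gaussian Fisher information per observation is the quadratic form

$$
\mathcal I_\theta(\alpha,\beta)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\Big(\frac\alpha a-\frac\beta b\Big)(e^{i\lambda})\Big|^2d\lambda\ \asymp\ |\alpha b-\beta a|^2. \tag{2.1}
$$

The scale $\sigma$ is orthogonal to these directions, and its information is bounded below.

**Definition 2.1.** The *strength of identification* $\delta(\theta)$ is the square root of the smallest eigenvalue of $\mathcal I_\theta$. For a number $\delta>0$, let

$$
\mathcal F_\delta=\{\theta\in\mathcal F:\ \delta(\theta(u))\ge\delta\text{ for all }u\}.
$$

### 2.2. Reduction to linear moment equations

Let $c_\theta(l)$ be the autocovariances of the stationary model with parameter $\theta\in\Theta$. Define

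$$
\Gamma_\theta=\big(c_\theta(q+i-j)\big)_{i,j=1}^p,\qquad \Psi(\theta)=\big(a_1,\dots,a_p,c_\theta(0),\dots,c_\theta(p+q)\big)'.
$$

We denote the smallest singular value of a matrix by $\sigma_{\min}$.

**Lemma 2.1.** *Uniformly on $\Theta$:*

(i) *$\sigma_{\min}(\Gamma_\theta)\asymp\delta(\theta)$. If $\min(p,q)=1$, then also $|\det\Gamma_\theta|\asymp\delta(\theta)$.*

(ii) *$|\theta-\tilde\theta|\le C|\Psi(\theta)-\Psi(\tilde\theta)|$.*

It therefore suffices to estimate $g=\Psi\circ\theta$, which solves a linear system. We treat such systems in general. Suppose that we observe $d\times d$ matrices $M_t$ and $d$-vectors $v_t$, and put $k=\lceil(\log T)^2\rceil$.

**(A2)** Each entry $Y_t$ of $(M_t,v_t)$ is a function of $\varepsilon_t,\varepsilon_{t-1},\dots$, where $(\varepsilon_s)$ is a sequence of independent random elements. There are constants $C_1,\gamma_1$ and $\rho_1<1$ such that, for $\nu\ge2$ and $l\ge0$,

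$$
\|Y_t\|_\nu\le C_1\nu^{\gamma_1},\qquad \|Y_t-\mathbb E(Y_t\mid\varepsilon_{t-l+1},\dots,\varepsilon_t)\|_\nu\le C_1\nu^{\gamma_1}\rho_1^l.
$$

**(A3)** There are functions $M$ and $g$ with $\|M\|_{(m)},\|g\|_{(m)}\le L_0$ such that

$$
|\mathbb EM_t-M(t/T)|+|\mathbb Ev_t-M(t/T)g(t/T)|\le C_1/T,\qquad k<t\le T.
$$

Invertibility of $M(u)$ is not assumed. For model (1.1) we use the extended Yule–Walker equations. With $Z_t=(X_{t-q-1},\dots,X_{t-q-p})'$ and $V_t=(X_{t-1},\dots,X_{t-p})'$, set

$$
M_t=\operatorname{diag}(Z_tV_t',\,I_{p+q+1}),\qquad v_t=X_t\,(-Z_t',X_t,X_{t-1},\dots,X_{t-p-q})'. \tag{2.2}
$$

**Lemma 2.2.** *Under (A1), the variables (2.2) satisfy (A2) and (A3), uniformly over $\mathcal F$ and $m\in[1,m^*]$, with $g=\Psi\circ\theta$ and $M(u)=\operatorname{diag}(\Gamma_{\theta(u)},I_{p+q+1})$.*

## 3. Fitting a weakly identified model

The obvious estimator smooths $M_t$ and $v_t$ and solves the resulting system. This can divide the smoothing bias by $\sigma_{\min}(M(u))$, and it requires $M(u)$ to be estimated with an error smaller than that singular value. We instead multiply the equations by matrices $W_t$, called instruments, chosen so that $W_tM_t$ is positive on average.

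### 3.1. Construction of the instruments

Let $\mathcal N$ consist of $0$ and the powers of two $1,2,4,\dots$ not exceeding $T^{2m^*/(2m^*+1)}$. Each $N\in\mathcal N$ gives one instrument. Below, $\pm$ means $+$ for $t\le T/2$ and $-$ otherwise.

For $N\ge1$, put $N_1=\max\{\lceil N/k\rceil,m^*\}$. Let $(\omega_1,\dots,\omega_{N_1})$ be the vector of least Euclidean norm such that $\sum_i\omega_iP(i)=P(0)$ for all polynomials $P$ of degree less than $m^*$. These are the usual one-sided local polynomial weights, and $|\omega_i|\le C/N_1$. We form two pilot estimates from interlaced blocks,

$$
A_{t,\iota}=\sum_{i=1}^{N_1}\frac{\omega_i}k\sum_{l=1}^kM_{t\pm(4ki+2k\iota+l)},\qquad\iota=0,1,
$$

and define

$$
W_t^{[N]}=\eta\,A_{t,1}'\big(\eta^2I+A_{t,0}A_{t,0}'\big)^{-1},\qquad\eta=N^{-1/2}. \tag{3.1}
$$

The first pilot damps the directions in which $M$ is large. The second is almost independent of the first and enters linearly. Hence the directions in which $M$ is hidden by noise still contribute with the correct sign.

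For $N=0$, let $W_t^{[0]}$ be the adjugate of the matrix whose $i$th row is the $i$th row of $M_{t\pm2ik}$. If $d=1$, this means $W_t^{[0]}=1$.

### 3.2. A multiscale confidence set

Consider the dyadic intervals $J=(i2^{-j},(i+1)2^{-j}]\subset(0,1]$ with $0\le j\le\lceil\log_2T\rceil$. We write $t\in J$ if $t>k$ and $t/T\in J$, and call such $t$ the design points of $J$. For $4\le x\le(\log T)^2$, set

$$
\lambda_{j,N}=K\Big\{\big((j+x)T2^{-j}\big)^{1/2}+(j+x)^\kappa\big((N+k)T2^{-j}\big)^{1/4}\Big\}. \tag{3.2}
$$

Here $K,\kappa\ge1$ are sufficiently large constants, depending only on $d$, $m^*$ and the constants in (A2) and (A3). The dependence on the scale is in the spirit of Dümbgen and Spokoiny (2001).

Let $\mathcal C$ be the set of continuous curves $\tilde g$ satisfying

$$
\Big|\sum_{t\in J}W_t^{[N]}\big(v_t-M_t\tilde g(t/T)\big)\Big|\le\lambda_{j,N}\qquad\text{for all }J\text{ and all }N\in\mathcal N. \tag{3.3}
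$$

The sets $\mathcal C_{m'}=\{\tilde g\in\mathcal C:\|\tilde g\|_{(m')}\le L_0\}$, $1\le m'\le m^*$, are convex, compact and decreasing. We choose $\hat g$ measurably from the intersection of those that are nonempty, and put $\hat g=0$ if all are empty. This rule uses neither $m$ nor any lower bound on $M$.

**Theorem 3.1.** *Assume (A2) and (A3). With probability at least $1-\#\mathcal N\,e^{-x}$, we have $g,\hat g\in\mathcal C_m$ and*

$$
\sup_{\tilde g\in\mathcal C_m}\ \sup_{u\in J}|\tilde g(u)-g(u)|\le Ch^m
$$

*simultaneously for all dyadic intervals $J$, of length $h=2^{-j}$, which satisfy one of the following conditions for some $\delta\in(0,1]$:*

(a) *$\sigma_{\min}(M(t/T))\ge\delta$ for at least half of the $t\in J$, and $h^{2m+1}\min\{T\delta^2,T^2\delta^{4+1/m}\}\ge j+x$;*

(b) *$|\det M|\ge\delta$ throughout $J$, and $h^{2m+1}T\delta^2\ge j+x$.*

*For given $m$ and $\delta$, the assertion remains true with $\mathcal N$ replaced by a deterministic subset of at most two elements.*

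For the ARMA model, let $\hat\theta(u)$ minimize $|\Psi(\theta)-\hat g(u)|$ over $\theta\in\Theta$. Unless stated otherwise, we use all instruments and $x=2\log T$, so that the exceptional probability is at most $1/T$. For given $m$, we also define the band

$$
B(u)=\{\theta\in\Theta:\ \Psi(\theta)=\tilde g(u)\text{ for some }\tilde g\in\mathcal C_m\}.
$$

By Lemma 2.1(ii), the bounds of Theorem 3.1 carry over to $|\hat\theta(u)-\theta(u)|$ and to the diameter of $B(u)$.

## 4. Optimal rates of convergence

Define the effective sample size

$$
n=\begin{cases}T\delta^2,&\min(p,q)=1,\\[2pt] \min\{T\delta^2,\ T^2\delta^{4+1/m}\},&\min(p,q)\ge2.\end{cases} \tag{4.1}
$$

The following theorem is our main result. All infima are over arbitrary estimators.

**Theorem 4.1.** *Let the innovations be Gaussian. There is $\delta_0>0$ such that, uniformly in $0<\delta\le\delta_0$,*

$$
\inf_{\bar\theta}\sup_{\theta\in\mathcal F_\delta}\mathbb E\sup_u|\bar\theta(u)-\theta(u)|\ \asymp\ \Big(\frac{\log(2+n)}{2+n}\Big)^{m/(2m+1)}. \tag{4.2}
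$$

*The minimax risk at any fixed point $u$ is at least $c(2+n)^{-m/(2m+1)}$.*

*The upper bound in (4.2) holds under (A1) alone. Under (A1), the estimator $\hat\theta$, which uses neither $m$ nor $\delta$, has risk $O((\log T/n)^{m/(2m+1)})$ in the supremum norm over $\mathcal F_\delta$.*

In particular, $\hat\theta$ attains the exact minimax order whenever $n$ is at least a fixed positive power of $T$.

**Corollary 4.1.** (i) *For Gaussian innovations and $0<\delta_T\le\delta_0$, uniformly consistent estimation over $\mathcal F_{\delta_T}$ in the supremum norm is possible if and only if*

$$
\delta_TT^{1/2}\to\infty\quad\text{when }\min(p,q)=1,\qquad \delta_TT^{2m/(4m+1)}\to\infty\quad\text{when }\min(p,q)\ge2.
$$

(ii) *Under (A1), for every $\theta\in\mathcal F$, the band $B$ contains the whole curve with probability at least $1-1/T$. If $\theta\in\mathcal F_\delta$ with $\delta\le\delta_0$, its maximal diameter is $O((\log T/n)^{m/(2m+1)})$ with the same probability.*

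**Remark 1.** The following heuristic explains (4.1). If $\min(p,q)=1$, the small quantity is a determinant. It cannot change sign on $\mathcal F_\delta$, so averaging over time preserves it. If $\min(p,q)\ge2$, a complex zero of $a$ can circle a zero of $b$ at distance $\delta$. Smoothness permits a new direction after a time of order $\ell=\delta^{1/m}$. A window of length $h$ then behaves like a regression with $h/\ell$ instruments and concentration parameter $Th\delta^2$. The variance to be expected in that problem is

$$
\frac1{Th\delta^2}+\frac{h/\ell}{(Th\delta^2)^2}\asymp\frac1{hn}.
$$

We turn to exact cancellations. Call $\theta_0\in\mathcal F$ *transversal* if $\mathcal Z=\{u:\delta(\theta_0(u))=0\}$ is finite and nonempty, and $\delta(\theta_0(u))\ge c\operatorname{dist}(u,\mathcal Z)$.

The determinant of the map $(\alpha,\beta)\mapsto\alpha b-\beta a$ in (2.1) is, up to sign, the resultant. For $m>1$, a curve is therefore transversal if the resultant along it has zeros and all of them are simple. When these zeros lie in $(0,1)$, the property persists under small $C^1$ perturbations. Put

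$$
h_T=T^{-1/(2m+3)},\qquad r_T(u)=\big\{T\,(h_T+\operatorname{dist}(u,\mathcal Z))^2\big\}^{-m/(2m+1)}.
$$

**Theorem 4.2.** *Let $\theta_0$ be transversal, with values in the interior of $\Theta$ and $\|\theta_0\|_{(m)}<L$. Let $\mathcal U_T=\{\theta\in\mathcal F:\sup|\theta-\theta_0|\le c_*h_T\}$ for a sufficiently small $c_*>0$. The following hold with constants depending on $\theta_0$ and $c_*$.*

(i) *Under (A1), uniformly over $\theta\in\mathcal U_T$, with probability at least $1-1/T$,*

$$
|\hat\theta(u)-\theta(u)|\le C(\log T)^{m/(2m+1)}r_T(u)\qquad\text{for all }u.
$$

*Moreover, $\mathbb E\int_0^1|\hat\theta-\theta|^2\le C(\log T)^{2m/(2m+1)}T^{-(2m+1)/(2m+3)}$.*

(ii) *For Gaussian innovations and every $u$,*

$$
\inf_{\bar\theta}\sup_{\mathcal U_T}\mathbb E|\bar\theta(u)-\theta(u)|\ge c\,r_T(u),\qquad \inf_{\bar\theta}\sup_{\mathcal U_T}\mathbb E\int_0^1|\bar\theta-\theta|^2\ge c\,T^{-(2m+1)/(2m+3)}.
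$$

Since $(2m+1)/(2m+3)<2m/(2m+1)$, a single crossing rules out the usual rate for the integrated squared error.

Theorem 3.1 also applies to regression with endogenous regressors and time-varying coefficients, for which Giraitis et al. (2021) develop kernel estimators. Consider independent observations $(Y_t,V_t,Z_t)$ with

$$
Y_t=V_t'g(t/T)+e_t,\qquad V_t=M(t/T)'Z_t+e_t^*. \tag{4.3}
$$

Here $Z_t\sim N(0,I_d)$ is independent of the centred Gaussian vector $(e_t,e_t^*)$. The covariance matrix of this vector is unknown, may depend on $t$, and has eigenvalues in $[1/2,2]$.

**Theorem 4.3.** *In model (4.3), consider the class defined by $\|g\|_{(m)},\|M\|_{(m)}\le L$ and $\inf_u\sigma_{\min}(M(u))\ge\delta$. For all sufficiently small $\delta$, the minimax risk for $g$ in the supremum norm has the order (4.2), with $\min(p,q)$ replaced by $d$ in (4.1).*

**Remark 2.** Unlike Dahlhaus and Neumann (2001), we assume a correctly specified model with mean zero, and we use Hölder rather than Besov classes. The constants in (3.2) are chosen for the proofs. Their calibration in finite samples is not addressed.

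## Appendix A. Inequalities for instrumented sums and scores

We use two published inequalities, entrywise for vectors and matrices. For martingale differences $B_i$ and $\nu\ge2$, Burkholder's (1988) inequality gives

$$
\Big\|\sum B_i\Big\|_\nu\le\nu\Big(\sum\|B_i\|_\nu^2\Big)^{1/2}. \tag{A.1}
$$

For independent centred $B_i$ and $\nu\ge4$,

$$
\Big\|\sum B_i\Big\|_\nu\le C\nu^{1/2}\Big(\sum\|B_i\|_2^2\Big)^{1/2}+C\nu\Big(\sum\|B_i\|_\nu^4\Big)^{1/4}. \tag{A.2}
$$

This follows from Theorem 4.1 of Pinelis (1994), which has the smaller quantity $\|\max_i|B_i|\|_\nu$ in the last term. Splitting into residue classes extends (A.2) to sequences with a fixed range of dependence.

Assume (A2) and (A3), and write $W_t=W_t^{[N]}$. A superscript $\circ$ means that each $(M_t,v_t)$ has been replaced by its conditional expectation given $\varepsilon_{t-k+1},\dots,\varepsilon_t$. By construction, $A^\circ_{t,0}$, $A^\circ_{t,1}$ and $(M_t^\circ,v_t^\circ)$ are independent. Put

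$$
\bar M_t=\mathbb EM_t,\qquad G_t=(\mathbb EW_t^\circ)\bar M_t,\qquad\zeta_t=v_t-M_tg(t/T),\qquad b_N=(N/T)^m+k/T.
$$

Taylor's formula and the choice of the weights give

$$
|\mathbb EA_{t,\iota}-\bar M_t|\le Cb_N,\qquad|\mathbb EA_{t,1}-\mathbb EA_{t,0}|\le Ck/T\le C\eta. \tag{A.3}
$$

We call $N$ *admissible* if $N\le T^{2m/(2m+1)}$. For admissible $N\ge1$ we have $b_N\le C\eta$.

**Lemma A.1.** *For every $N\in\mathcal N$, every nonempty integer interval $I\subset(k,T]$ and every $\nu\ge4$,*

$$
\Big\|\sum_{t\in I}W_t\zeta_t\Big\|_\nu\le C(\nu\,\#I)^{1/2}+C\nu^\kappa\big((N+k)\#I\big)^{1/4}.
$$

*For admissible $N$, the same bound holds for $\sum_{t\in I}(W_tM_t-G_t)$.*

**Proof.** In this proof, exponents in factors $\nu^C$ depend only on $d$ and $\gamma_1$.

(i) *Martingale terms.* Let $Y_t$ be $M_t^\circ$ or $\zeta_t^\circ$. Write $Y_t-\mathbb EY_t=\sum_{l=0}^{k-1}Y_{t,l}$, where

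$$
Y_{t,l}=\mathbb E(Y_t\mid\varepsilon_s,\ s\le t-l)-\mathbb E(Y_t\mid\varepsilon_s,\ s<t-l).
$$

By (A2), $\|Y_{t,l}\|_\nu\le C\nu^C\rho_1^l$. Applying (A.1) for each $l$ yields

$$
\|A_{t,\iota}^\circ-\mathbb EA_{t,\iota}\|_\nu\le C\nu^C\eta. \tag{A.4}
$$

For any matrix $A_0$, the matrix $R=(\eta^2I+A_0A_0')^{-1}$ satisfies

$$
|R|\le\eta^{-2},\qquad|RA_0|\le(2\eta)^{-1},\qquad|A_0'RA_0|\le1. \tag{A.5}
$$

Thus $|W_t^\circ|\le1/2+|A_{t,1}^\circ-A_{t,0}^\circ|/\eta$, and (A.3) and (A.4) give $\|W_t^\circ\|_\nu\le C\nu^C$. This bound also holds for $N=0$, where the instrument is a polynomial of fixed degree.

For $t>T/2$, the matrix $W_t^\circ$ depends only on $\varepsilon_s$ with $s\le t-k$. Hence, for fixed $l$, the products $W_t^\circ Y_{t,l}$ are martingale differences. For $t\le T/2$, it depends only on $\varepsilon_s$ with $s>t$. There we define $Y_{t,l}$ by conditioning on $s\ge t-l$ and $s>t-l$, and obtain reverse martingale differences with the same bound. Therefore

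$$
\Big\|\sum_{t\in I}W_t^\circ(Y_t-\mathbb EY_t)\Big\|_\nu\le C\nu^C(\#I)^{1/2}. \tag{A.6}
$$

(ii) *Fluctuation of the instrument.* Let $N\ge1$ be admissible. The differential of $F(A_0,A_1)=\eta A_1'R\bar M_t$ is

$$
(dA_1)'\,\eta R\bar M_t-\eta A_1'R\,(dA_0)\,A_0'R\bar M_t-A_1'RA_0\,(dA_0)'\,\eta R\bar M_t.
$$

By (A.5), its norm is at most $2\Lambda^2(|dA_0|+|dA_1|)$, where $\Lambda=1+(|A_0-\bar M_t|+|A_1-\bar M_t|)/\eta$. The function $\Lambda$ is convex. At the pilot estimates its $L^\nu$-norm is at most $C\nu^C$, by admissibility and (A.4).

Following Wu (2005), replace $\varepsilon_s$ by an independent copy. Then $W_t^\circ\bar M_t$ changes in $L^\nu$ by at most $C\nu^C\pi_{t,s}$, where

$$
\pi_{t,s}=\sum_{t'}w_{t,t'}\,\rho_1^{|t'-s|}
$$

and $w_{t,t'}$ is the total absolute weight of $M_{t'}$ in the two pilots at $t$. The row and column sums of $(\pi_{t,s})$ are bounded. Applying (A.1) to the Doob martingale of the sum gives

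$$
\Big\|\sum_{t\in I}(W_t^\circ\bar M_t-G_t)\Big\|_\nu\le C\nu^C\Big\{\sum_s\Big(\sum_{t\in I}\pi_{t,s}\Big)^2\Big\}^{1/2}\le C\nu^C(\#I)^{1/2}. \tag{A.7}
$$

The same argument applies to the polynomial instrument $N=0$.

(iii) *Blocking.* The summands in (A.6) and (A.7) are centred and have range of dependence at most $C(N+k)$. Cut $I$ into blocks of this length. Apply (A.6) and (A.7) within each block, with moment orders $2$ and $\nu$, and apply (A.2) across blocks. For sufficiently large $\kappa$, this gives the asserted bound for both sums.

Since $\mathbb E\zeta_t=O(1/T)$, the remaining term $\sum_IW_t^\circ\mathbb E\zeta_t$ has norm at most $C\nu^C$. Finally, the derivative of (3.1) with respect to the pilots is at most $CT(1+|A_{t,1}|)$. Removing the superscripts $\circ$ therefore costs at most $C\nu^CT^2\rho_1^k\le C\nu^C$, and likewise for $N=0$. $\square$

**Lemma A.2.** *For admissible $N\ge1$ and $y\in\mathbb R^d$,*

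$$
y'G_ty\ge N^{1/2}\big[c\min\{\sigma_{\min}(M(t/T)),\eta\}^2-Cb_N^2\big]|y|^2.
$$

*For $N=0$, $G_t=\det M(t/T)\,I+O(k/T)$.*

**Proof.** By independence, $G_t=(\bar M_t+E_t)'Q\bar M_t$, where $|E_t|\le Cb_N$ and

$$
Q=\eta\,\mathbb E(\eta^2I+A_{t,0}^\circ A_{t,0}^{\circ\prime})^{-1}.
$$

By (A.3) and (A.4), we have $|A_{t,0}^\circ-\bar M_t|\le C\eta$ with probability at least $1/2$. Hence, in the order of symmetric matrices,

$$
c\eta(\eta^2I+\bar M_t\bar M_t')^{-1}\le Q\le\eta^{-1}I.
$$

With $s=\sigma_{\min}(\bar M_t)$, it follows that

$$
y'G_ty\ge\tfrac12y'\bar M_t'Q\bar M_ty-\tfrac12y'E_t'QE_ty\ge\Big(\frac{c\eta s^2}{\eta^2+s^2}-\frac{Cb_N^2}\eta\Big)|y|^2.
$$

Since $s=\sigma_{\min}(M(t/T))+O(1/T)$, this proves the first assertion.

For $N=0$, the cofactors are multilinear in independent rows. Thus $\mathbb EW_t^\circ=\operatorname{adj}M(t/T)+O(k/T)$, which proves the second. $\square$

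The next lemma is a discrete form of the summation argument of Young (1936).

**Lemma A.3.** *Let $J$ be a dyadic interval of length $h=2^{-j}$. Suppose that vectors $y_t$ satisfy $|\sum_{t\in J'}y_t|\le\lambda_{j',N}$ for every dyadic $J'\subset J$ of length $2^{-j'}$. Then, for every Lipschitz function $\phi$ on $J$,*

$$
\Big|\sum_{t\in J}\phi(t/T)'y_t\Big|\le C\lambda_{j,N}\Big(\sup_J|\phi|+h\operatorname{Lip}_J\phi\Big).
$$

**Proof.** On each dyadic subinterval containing a design point, approximate $\phi$ by its value at one such point. At the finest level this is exact at all design points. Telescoping over the levels bounds the sum by

$$
\lambda_{j,N}\sup_J|\phi|+\sum_{i\ge1}2^i\cdot2^{1-i}h\operatorname{Lip}_J\phi\cdot\lambda_{j+i,N}.
$$

The series converges because $\lambda_{j+i,N}\le(1+i)^\kappa2^{-i/4}\lambda_{j,N}$. $\square$

**Lemma A.4.** *Let $(P_{l,\tau})_{0\le\tau\le1}$, $l=1,\dots,l^*$, be smooth paths of finite mixtures of nondegenerate Gaussian laws, all starting at the same $P_0$. Put $\nu=\log l^*\ge4$. Suppose that the score with respect to $\tau$ has $L^\nu(P_{l,\tau})$-norm at most $\nu/10$ for all $l$ and $\tau$. Then $\min_lP_{l,1}(A_l)\le1/2$ for any disjoint events $A_1,\dots,A_{l^*}$.*

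**Proof.** Choose $l$ with $P_0(A_l)\le1/l^*=e^{-\nu}$, and put $f(\tau)=P_{l,\tau}(A_l)$. The laws are equivalent, so we may assume $f>0$. Hölder's inequality gives $f'\le(\nu/10)f^{1-1/\nu}$. Hence $f(1)^{1/\nu}\le e^{-1}+1/10<1/2$. $\square$

## Appendix B. Proofs of the results

For a polynomial with time-varying coefficients, a bold letter denotes the associated lower triangular $T\times T$ matrix. Thus (1.1) reads $\mathbf aX=\mathbf b\boldsymbol\sigma\varepsilon$, with $\boldsymbol\sigma$ diagonal.

**Proof of Lemma 2.1.** (i) Put $\psi=b/a$, and identify a polynomial $\alpha$ as in (2.1) with its coefficient vector. The $i$th entry of $\Gamma_\theta\alpha$ is the coefficient of $z^{q+i}$ in $\sigma^2\alpha(z)\psi(z)\psi(1/z)$. Write

$$
\alpha\psi=\beta_\alpha+z^{q+1}\sum_{l\ge0}y_lz^l,
$$

where $\beta_\alpha$ is the Taylor polynomial of degree $q$.

Multiplication by $a$ shows that $y$ belongs to the space $\mathcal V$ of sequences with $\sum_ja_jy_{l-j}=0$ for $l\ge p$. This space is invariant under the left shift $S$. On it, the $\ell^2$-norm is equivalent to the norm of the first $p$ coordinates, uniformly over $\Theta$.

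The vector $\Gamma_\theta\alpha$ consists of the first $p$ coordinates of $\sigma^2\psi(S)y\in\mathcal V$. Both $\psi(S)$ and its inverse $(1/\psi)(S)$ are uniformly bounded on $\ell^2$. Consequently $|\Gamma_\theta\alpha|\asymp\|y\|_{\ell^2}$, and (2.1) gives

$$
\mathcal I_\theta(\alpha,\beta)\asymp\|\alpha\psi-\beta\|_{\ell^2}^2\asymp|\Gamma_\theta\alpha|^2+|\beta-\beta_\alpha|^2.
$$

The map $(\alpha,\beta)\mapsto(\alpha,\beta-\beta_\alpha)$, its inverse, and $\Gamma_\theta$ are uniformly bounded. This proves $\sigma_{\min}(\Gamma_\theta)\asymp\delta(\theta)$.

If $p=1$, the matrix $\Gamma_\theta$ is a scalar. If $q=1$, then $\beta_\alpha=\alpha_1z$, so $|\Gamma_\theta\alpha|\asymp|\alpha|$ on the hyperplane $\alpha_1=0$. In both cases all singular values except the smallest are of order one. The assertion on the determinant follows.

(ii) The Fourier coefficients of $\sigma^2|b(e^{i\lambda})|^2$ are $\sum_{i,j}a_ia_jc_\theta(l+i-j)$, $|l|\le q$. They are Lipschitz functions of $\Psi(\theta)$. This trigonometric polynomial is uniformly bounded below, so its logarithm also depends in a Lipschitz way on $\Psi(\theta)$. The Fourier coefficients of the logarithm are $2\log\sigma$ and the Taylor coefficients of $\log b$. Finally, $b_1,\dots,b_q$ are polynomials in the first $q$ of these Taylor coefficients. $\square$

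**Proof of Lemma 2.2.** We recall a standard stability argument (cf. Moulines et al., 2005). The companion matrices associated with $\Theta$ form a compact set and have spectral radius at most $\rho$. Some fixed power of each, say the $l$th, therefore has norm at most $1/4$. Since $\theta$ is Lipschitz, products of $l$ consecutive time-varying companion matrices have norm at most $1/2$ for large $T$. Thus the entries of $\mathbf a^{-1}$ and $\mathbf b^{-1}$ decay geometrically away from the diagonal.

Comparing such products with powers, one factor at a time, gives

$$
X_t=\sum_{j=0}^{t-1}\psi_{t,j}\varepsilon_{t-j},\qquad|\psi_{t,j}|\le C\rho_1^j,\qquad|\psi_{t,j}-\sigma(t/T)\psi_j(t/T)|\le C\rho_1^j/T \tag{B.1}
$$

for some $\rho_1<1$. Here $\psi_j(u)$ are the Taylor coefficients of $b/a$ at time $u$.

Condition (A2) follows from (B.1), (A1) and Hölder's inequality. For $t>k$, the covariances occurring in (2.2) differ from their stationary counterparts by $O(1/T)$. The latter satisfy $\sum_{j=0}^pa_jc_\theta(q+i-j)=0$ for $i\ge1$, and they are smooth in $\theta$ on a neighbourhood of $\Theta$. This gives (A3). $\square$

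**Proof of Theorem 3.1.** (i) *The event.* Apply Lemma A.1 with $\nu=j+x$, together with Markov's inequality in the form $P(|Y|>e^2\|Y\|_\nu)\le e^{-2\nu}$. Since $2\sum_j2^je^{-2(j+x)}\le e^{-x}$, the following hold with the stated probability, for all $J$:

$$
\Big|\sum_{t\in J}W_t\zeta_t\Big|\le\lambda_{j,N}\quad\text{for all }N,\qquad\Big|\sum_{t\in J}(W_tM_t-G_t)\Big|\le\lambda_{j,N}\quad\text{for admissible }N. \tag{B.2}
$$

We work on this event. The first inequality gives $g\in\mathcal C_m$, and hence $\hat g\in\mathcal C_m$.

(ii) *An energy inequality.* Fix $\tilde g\in\mathcal C_m$ and an interval $J$ satisfying (a) or (b). Both conditions imply $h\ge T^{-1/(2m+1)}$ and $\delta\ge T^{-1/2}$. In particular, $J$ has at least $Th/2$ design points.

Put $e=\tilde g-g$ and $E=\sup_J|e|\le2L_0$. We may suppose that $E\ge C_2h^m$ for a large constant $C_2$. A Taylor polynomial $e_0$ of degree less than $m$ satisfies

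$$
\sup_J|e-e_0|+h\operatorname{Lip}_J(e-e_0)\le Ch^m.
$$

Equivalence of norms on polynomials then gives $h\operatorname{Lip}_Je\le CE$.

Take a component of $e_0$ whose supremum on $J$ is at least $cE$. By the Remez inequality, the set on which its modulus is below $c'E$ has length at most $h/16$ if $c'$ is small. This set consists of at most $m^*$ intervals. For $C_2$ large we conclude that

$$
|e(t/T)|\ge cE\quad\text{for at least three quarters of the }t\in J. \tag{B.3}
$$

Both $g$ and $\tilde g$ satisfy (3.3). Hence the dyadic sums of $W_tM_te(t/T)$ are bounded by twice the thresholds. Apply Lemma A.3 to these vectors with $\phi=e$. Apply it also to the entries of $W_tM_t-G_t$ with $\phi=ee'$, using (B.2). For every admissible $N$ this yields

$$
\Big|\sum_{t\in J}e(t/T)'G_te(t/T)\Big|\le C\lambda_{j,N}(E+E^2)\le C\lambda_{j,N}E. \tag{B.4}
$$

(iii) *Case (a).* Let $N$ be the largest power of two not exceeding $\min\{\delta^{-2},c_1T\delta^{1/m}\}$, where $c_1\in(0,1)$ is a small constant. Then $N\ge1$ is admissible, $\eta\ge\delta$ and $b_N\le2c_1\delta$.

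At least a quarter of the design points satisfy both (B.3) and $\sigma_{\min}(M(t/T))\ge\delta$. Lemma A.2 therefore gives

$$
\sum_{t\in J}e(t/T)'G_te(t/T)\ge(c-Cc_1^2)\,Th\,N^{1/2}\delta^2E^2, \tag{B.5}
$$

with $c,C$ independent of $c_1$. Fix $c_1$ so that the first factor is positive.

Condition (a) implies $N\le\delta^{-2}\le Th^{2m+1}$. Together with admissibility, this gives

$$
\frac N{Th}\le\min\{h^{2m},\,T^{-1/(2m+1)}h^{-1}\}\le T^{-2m/(2m+1)^2}.
$$

Also $k/(Th)\le kT^{-2/3}$ and $j+x=O((\log T)^2)$. Hence $\lambda_{j,N}\le C((j+x)Th)^{1/2}$. Combining (B.4) and (B.5), we obtain

$$
E^2\le\frac{C(j+x)}{h\,TN\delta^4}\le\frac{C(j+x)}{h\min\{T\delta^2,T^2\delta^{4+1/m}\}}\le Ch^{2m}.
$$

(iv) *Case (b).* Take $N=0$. By continuity, $\det M$ has constant sign on $J$. Since $k/T=o(\delta)$, Lemma A.2 and (B.3) bound the left side of (B.4) from below by $cTh\delta E^2$. Thus $E^2\le C(j+x)/(hT\delta^2)\le Ch^{2m}$.

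For given $m$ and $\delta$, only $N=0$ and the value of $N$ in (iii) were used. This proves the last assertion. $\square$

**Proof of Theorem 4.1.** (i) *Upper bounds.* By Lemmas 2.1 and 2.2, $\sigma_{\min}(M(u))\ge c\delta$ on $\mathcal F_\delta$. If $\min(p,q)=1$, then also $|\det M(u)|\ge c\delta$. The loss is bounded, so we may assume that $n$ is large.

Apply Theorem 3.1 with two instruments, $x=4+\log n$, and a dyadic $h$ which is a sufficiently large multiple of $(\log n/n)^{1/(2m+1)}$. Every interval of length $h$ then satisfies (a) or (b). The risk is at most $Ch^m+C/n$, which is the upper bound in (4.2). For $\hat\theta$, use all instruments and replace $\log n$ by $\log T$ in the choice of $h$. If this gives $h>1$, the claim is trivial.

(ii) *Construction of alternatives.* The class $\mathcal F_\delta$ decreases as $\delta$ increases. It suffices, therefore, to prove the lower bounds when $n$ exceeds a large constant. Put $w=1$ if $n=T\delta^2$, and $w=2$ otherwise. In both cases $w\le\min(p,q)$.

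Let $\varphi$ be smooth and supported in $(-1,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. Take

$$
n^{-1/(2m+1)}\le h\le1,\qquad r=c_2h^m,\qquad\chi(u)=\varphi((u-u_0)/h),
$$

where $c_2$ is small and $u_0\in[0,1]$. For $0\le\tau\le1$, define

$$
P_u(z)=1+\big(\tfrac19+\tau r\chi(u)\big)z^w,\qquad a_*(z)=(1-z/3)^{p-w},\qquad b_*(z)=(1+z/3)^{q-w}.
$$

We use the curves

$$
a=(P_u+\delta_1\xi_u)\,a_*,\qquad b=P_u\,b_*,\qquad\sigma=1,\qquad\delta_1=C_3\delta. \tag{B.6}
$$

For $w=1$, set $\xi_u(z)=z$. For $w=2$, set $\ell=C_4\delta^{1/m}$ and $\varphi_i(u)=\varphi(u/\ell-i)$. With independent symmetric signs $s_i$, let

$$
\xi_u(z)=\xi_1(u)z+\xi_2(u)z^2,\qquad\xi_1=\sum_{i\text{ odd}}s_i\varphi_i,\qquad\xi_2=\sum_{i\text{ even}}s_i\varphi_i. \tag{B.7}
$$

Bumps of equal parity have disjoint supports, and at each $u$ at least one bump equals one. Hence $\xi_1^2+\xi_2^2\ge1$ for every choice of signs, although $\xi$ has mean zero.

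We check that these curves belong to $\mathcal F_\delta$. The zeros of $P_u$ are close to $-9$ if $w=1$. If $w=2$, they are purely imaginary and close to $\pm3i$. In both cases $|a|\ge c\delta_1$ at these zeros, while $|a(-3)|\ge c$.

Put $R=\alpha b-\beta a$. Then $\beta$ agrees with $-R/a$ at the $q$ zeros of $b$, counted with multiplicity, and $\beta(0)=0$. The distinct nodes are uniformly separated, so Hermite interpolation gives $|\beta|\le C|R|/\delta_1$. The identity $\alpha b=R+\beta a$ gives the same bound for $|\alpha|$. By (2.1), $\delta(\theta(u))\ge\delta$ if $C_3$ is large.

If $C_4$ is large and $c_2,\delta_0$ are small, then all zeros have modulus at least $2$ and $\|\theta\|_{(m)}\le L$. Thus the curves lie in $\mathcal F_\delta$.

Let $S$ be the score in $\tau$ of the law of the data, averaged over the signs when $w=2$. We shall prove

$$
\|S\|_\nu\le Cr(\nu hn)^{1/2},\qquad4\le\nu\le\log n, \tag{B.8}
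$$

with $C$ independent of $c_2$.

Since $a_*$ and $b_*$ have constant coefficients, the factorizations $\mathbf a=(\mathbf P+\delta_1\boldsymbol\xi)\mathbf a_*$ and $\mathbf b=\mathbf P\mathbf b_*$ are exact. Pass to the equivalent data $y=\mathbf b_*^{-1}\mathbf a_*X$. Then

$$
\varepsilon=y+Dy,\qquad D=\delta_1\mathbf b_*^{-1}\mathbf P^{-1}\boldsymbol\xi\,\mathbf b_*,\qquad\dot D=-\delta_1\mathbf b_*^{-1}\mathbf P^{-1}\dot{\mathbf P}\mathbf P^{-1}\boldsymbol\xi\,\mathbf b_*,
$$

where a dot denotes differentiation in $\tau$. The matrix $D$ is strictly lower triangular, and $|D|\le C\delta\le1/2$. Given the signs, $y$ has density $(2\pi)^{-T/2}\exp(-|y+Dy|^2/2)$.

We use the standard bounds for Gaussian quadratic forms, with $|\cdot|_F$ the Frobenius norm:

$$
\|\varepsilon'B\varepsilon-\operatorname{tr}B\|_\nu\le C(\nu^{1/2}|B|_F+\nu|B|),\qquad\|\varepsilon'B\varepsilon\|_\nu\le C\nu\operatorname{rank}(B)\,|B|. \tag{B.9}
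$$

(iii) *The score for $w=1$.* Here $S=-\varepsilon'\dot D(I+D)^{-1}\varepsilon$. The matrix has trace zero, norm at most $Cr\delta$, and rank at most $CTh$. Since $\nu\le Th$ and $n=T\delta^2$, (B.9) gives (B.8).

(iv) *The score for $w=2$.* Put $\mu^2=T\ell\delta^2$. In this case $T\delta^{2+1/m}<1$ and $n=T^2\delta^{4+1/m}\ge1$. Consequently

$$
\mu\le C,\qquad\mu^4/\ell\asymp n,\qquad h/\ell\ge chn\ge cn^{2/3},\qquad T\ell\ge T^{3/5}. \tag{B.10}
$$

By (B.7), $D=\sum_is_iD_i$, where $D_i$ does not depend on the signs. Put $U_i=D_iy$, $\dot U_i=\dot D_iy$ and $U=\sum_is_iU_i$, so that $\varepsilon=y+U$. The joint score of the data and the signs is

$$
-\sum_is_i\langle y,\dot U_i\rangle-\sum_is_i\langle U,\dot U_i\rangle,
$$

and $S$ is its conditional expectation given $y$.

The quantity $H_i=\langle\varepsilon-s_iU_i,U_i\rangle$ is a function of $y$ and the signs other than $s_i$. The form of the density shows that

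$$
\mathbb E(s_i\mid y,\ s_{i'},\,i'\ne i)=-\tanh H_i.
$$

Since $\langle y,\dot U_i\rangle$ is a function of $y$ alone, we obtain

$$
S=\mathbb E\Big(\sum_iR_i\ \Big|\ y\Big),\qquad R_i=\langle y,\dot U_i\rangle\tanh H_i-s_i\langle U,\dot U_i\rangle. \tag{B.11}
$$

In particular, $\sum_iR_i$ is centred and $\|S\|_\nu\le\|\sum_iR_i\|_\nu$.

The matrices $D_i$ and $\dot D_i$ are strictly lower triangular and have rank at most $CT\ell$. Their norms are at most $C\delta$ and $Cr\delta$, respectively. Condition on the signs, substitute $y=(I+D)^{-1}\varepsilon$, and apply (B.9). This gives

$$
\begin{aligned}
\|\langle\varepsilon,U_i\rangle\|_\nu&\le C\nu\mu,&\qquad\|\langle\varepsilon,\dot U_i\rangle\|_\nu&\le C\nu r\mu,\\
\|\langle U_i,U_i\rangle\|_\nu&\le C\nu\mu^2,&\|\langle U,\dot U_i\rangle\|_\nu&\le C\nu r\mu^2.
\end{aligned} \tag{B.12}
$$

Using $y=\varepsilon-U$, $|\tanh H_i|\le|H_i|$ and $\mu\le C$, we find $\|R_i\|_\nu\le C\nu^2r\mu^2$.

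It remains to control the dependence among the $R_i$. The entries of $D_i$, $\dot D_i$, $D$ and $(I+D)^{-1}=\mathbf b_*^{-1}\mathbf a_*\mathbf a^{-1}\mathbf b$ decay geometrically, by the proof of Lemma 2.2. By triangularity, an entry in position $(t,t')$ involves only signs whose bumps meet $[t'/T,t/T]$. This entry of $D_i$ vanishes unless the interval meets $\operatorname{supp}\varphi_i$. The entry of $\dot D_i$ vanishes unless the interval meets both $\operatorname{supp}\varphi_i$ and $\operatorname{supp}\chi$.

Regard $R_i$ as a function of the independent innovations and signs, and delete from these four matrices all entries with $t-t'>k$. This changes $\sum_iR_i$ by $O(T^{-10})$ in $L^\nu$, which is negligible because $r\mu^2\ge T^{-2}$. At most $Ch/\ell$ of the modified terms are nonzero. The $i$th depends only on innovations and bumps within distance $O(k/T)=o(\ell)$ of $\operatorname{supp}\varphi_i$. The modified terms therefore have a fixed range of dependence. After centring them, (A.2) and (B.10) give

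$$
\|S\|_\nu\le Cr\mu^2\big\{(\nu h/\ell)^{1/2}+\nu^3(h/\ell)^{1/4}\big\}\le Cr(\nu hn)^{1/2}.
$$

This proves (B.8).

(v) *Conclusion.* Take $h=(\log n/n)^{1/(2m+1)}$ and $l^*=\lfloor1/(2h)\rfloor$. Use the paths with centres $u_0=(2l-1)h$, $l=1,\dots,l^*$. They all start from the same law. With $\nu=\log l^*\asymp\log n$, (B.8) gives $\|S\|_\nu\le Cc_2\nu\le\nu/10$ for small $c_2$.

At $\tau=1$, the curves $b$ in (B.6) do not depend on the signs, and any two are at least $r$ apart in the supremum norm. Apply Lemma A.4 to the events that an estimator of $b$ is at distance less than $r/2$ from the respective curve. Under one of the mixtures its risk is at least $r/4$. This proves the lower bound in (4.2).

For the risk at a point $u$, take $u_0=u$, $h=n^{-1/(2m+1)}$ and $\nu=4$. By (B.8), the total variation distance between the two ends of the path is at most $Cc_2\le1/2$. The values $b(u)$ differ by at least $r$, and the claim follows. $\square$

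**Proof of Corollary 4.1.** The parameter space is bounded, so uniform consistency is equivalent to convergence of the minimax risk to zero. By (4.2), this holds if and only if $n\to\infty$, which gives (i). Assertion (ii) follows from Theorem 3.1 with the choice of $h$ used for $\hat\theta$ above. $\square$

**Proof of Theorem 4.2.** (i) Fix $u$ and put $\Delta=h_T+\operatorname{dist}(u,\mathcal Z)$. Choose a dyadic interval $J$ whose closure contains $u$, with length $h$ a sufficiently large multiple of $\{\log T/(T\Delta^2)\}^{1/(2m+1)}$. If $\operatorname{dist}(u,\mathcal Z)\le h_T$, then $h\ge h_T$. In all cases, therefore, $h+\operatorname{dist}(u,\mathcal Z)\ge\Delta/2$.

Since $\mathcal Z$ is finite, at least half of the design points of $J$ are at distance at least $c\Delta$ from $\mathcal Z$. The function $\sigma_{\min}(\Gamma_\theta)$ is Lipschitz in $\theta$. For small $c_*$, it follows that $\sigma_{\min}(M(t/T))\ge c'\Delta$ at these points, for every $\theta\in\mathcal U_T$.

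For large $T$ we have $c'\Delta\ge T^{-m/(2m+1)}$. Thus condition (a) of Theorem 3.1 holds with $\delta=c'\Delta$, the minimum there being $T\delta^2$. This proves the pointwise bound. The integrated bound follows because $4m/(2m+1)>1$ implies

$$
\int_0^1r_T(u)^2\,du\le CT^{-2m/(2m+1)}h_T^{1-4m/(2m+1)}=Ch_T^{2m+1}.
$$

(ii) Let $u_0\in\mathcal Z$ be closest to $u$. Choose a unit direction $(\alpha,\beta)$ with $\alpha b-\beta a=0$ at $\theta_0(u_0)$. Put $h=r_T(u)^{1/m}\le h_T$ and

$$
\tilde\theta(v)=\theta_0(v)+c_2h^m\varphi((v-u)/h)\,(\alpha,\beta,0).
$$

For small $c_2$, this curve belongs to $\mathcal U_T$. On the support of the perturbation, the polynomials of $\theta_0$ satisfy $|\alpha b-\beta a|\le C\Delta$.

Under $\theta_0$, the residuals computed from $\tilde\theta$ obey

$$
\tilde\varepsilon-\varepsilon=\boldsymbol\sigma^{-1}\tilde{\mathbf b}^{-1}\big\{(\tilde{\mathbf a}-\mathbf a)X-(\tilde{\mathbf b}-\mathbf b)\boldsymbol\sigma\varepsilon\big\}.
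$$

This is a strictly lower triangular transformation of $\varepsilon$, and the two likelihoods have the same Jacobian. The Kullback–Leibler divergence therefore equals $\frac12\mathbb E|\tilde\varepsilon-\varepsilon|^2$.

The vector in braces has at most $CTh$ nonzero entries. By (B.1), each has variance at most $Cc_2^2h^{2m}(\Delta+1/T)^2$. Hence the divergence is at most $Cc_2^2Th^{2m+1}\Delta^2=Cc_2^2$. Pinsker's inequality and the two-point argument give the first lower bound.

For $u\in\mathcal Z$ we have $h=h_T$, and the squared $L^2$-distance between the two curves is of order $h_T^{2m+1}$. This gives the second. $\square$

**Proof of Theorem 4.3.** Conditions (A2) and (A3) hold with $M_t=Z_tV_t'$ and $v_t=Z_tY_t$. The upper bound follows as in Theorem 4.1, using (b) when $d=1$.

For the lower bound, use $w,h,r,\chi$ from that proof. Take

$$
g=\tau r\chi\cdot(1,0,\dots,0)',\qquad e_t=e_t^0-g(t/T)'e_t^*,
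$$

where $(e_t^0,e_t^*)$ is standard Gaussian. The covariance restriction holds for small $r$, and $Y_t=Z_t'M(t/T)g(t/T)+e_t^0$.

If $w=1$, put $M=\delta I_d$. The score is $\delta r\sum_t\chi(t/T)Z_{t,1}e_t^0$, and (B.8) follows from (B.9).

If $w=2$, use the functions (B.7) and put

$$
M=\delta\operatorname{diag}\left(\begin{pmatrix}\xi_1&-\xi_2\\ \xi_2&\xi_1\end{pmatrix},\,I_{d-2}\right).
$$

Then $\sigma_{\min}(M)\ge\delta$, and $\|M\|_{(m)}\le L$ for large $C_4$ and small $\delta$. Let $y$ collect the variables $Y_t$ and the first two coordinates of the $V_t$. The law of the remaining data depends neither on $\tau$ nor on the signs.

Given the remaining data, $y+\sum_is_iU_i$ is standard Gaussian. Here $-U_i$ is the contribution of $\varphi_i$ to the conditional mean of $y$. It is supported on $O(T\ell)$ times and is linear in the corresponding $Z_t$, with coefficients $O(\delta)$. The coefficients of $\dot U_i$ are $O(r\delta)$.

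Thus (B.11), with conditioning on all the data, and (B.12) hold as before. The $R_i$ now have a fixed range of dependence without truncation. This gives (B.8), and Lemma A.4 completes the proof. $\square$
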